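# Approximation Errors of Narrow Belief Networks with Inputs at Unlimited Depth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deep belief network, stochastic map, minimal width, Kullback-Leibler divergence, probability sharing, $q$-ary variable

## Abstract

A sufficiently deep belief network with discrete units can approximate any probability distribution, even when its hidden layers are no wider than its visible layer. We ask what error remains when such a stack of layers must produce a different distribution for each of its inputs, and depth is free. Consider $q$-ary networks with $d$ input units, $s$ output units, and hidden width $w$, where $\min\{d,s\}$ exceeds a logarithmic function of $\max\{d,s\}$. We show that the maximal Kullback-Leibler error vanishes for $w>\max\{d,s\}$ and is of order exactly $q^{-|d-s|}$ for $w=\max\{d,s\}$. For smaller $w$ we determine it up to an additive constant. In particular, the minimal width of a universal approximator is $\max\{d,s\}+1$, and a constant-width network retains a constant error at every depth. The lower bound at the critical width holds for arbitrary activation rules. Our analysis covers units with mixed state spaces.

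## 1 Introduction

The directed part of a *deep belief network* (DBN) is a stack of layers of stochastic units, which are conditionally independent given the preceding layer. Such a stack defines a stochastic map from the states of its first layer to the states of its last layer.

Sutskever and Hinton (2008) introduced *probability sharing* to prove that binary networks of width $n+1$ approximate all distributions of $n$ bits. Le Roux and Bengio (2010) and Montúfar and Ay (2011) worked with width $n$ and reduced the depth. Montúfar (2014) treated units with arbitrary finite state spaces and bounded the Kullback-Leibler error at each depth. His bound decreases to zero, although the hidden layers have no more states than the visible layer. Recently, Smirnov (2026) showed that strictly positive distributions can be represented exactly.

In these works the stack transforms *one* input distribution into one output distribution. For entire stochastic maps from $d$ bits to $s$ bits, Merkh and Montúfar (2022) proved universal approximation at width $d+s$. The necessary conditions that we know of, such as having $s-1$ units in the last hidden layer, do not exclude width $\max\{d,s\}$. That width does suffice for deterministic classification into two classes (Le Roux and Bengio, 2010).

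There is related work on products of stochastic matrices. Owen, Kolchinsky, and Wolpert (2019) showed that a continuous-time chain can approximate any stochastic map on $N$ states if it has $N-1$ additional states. Some nonnegative square matrices have no nontrivial factorization into matrices of the same size (Richman and Schneider, 1974). This does not yield an error bound for networks, where a single layer can move and split the probability of all states at once.

This note asks how much of the approximation error of a narrow stack *cannot* be removed by adding layers. The answer has two parts.

First, suppose that a hidden layer has enough states to hold all $N$ inputs or all $M$ outputs, but is $\Delta$ states short of holding both. There is no information bottleneck. Nevertheless, unless $\Delta$ is small, an error of order $\Delta^2/(NM)$ remains at every depth, and this order is attained.

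Second, when the hidden layers are smaller than both ends of the network, the bottleneck is paid for twice, once at each end.

Section 2 contains the definitions and Section 3 the main result. Sections 4 and 5 construct approximations. Sections 6 and 7 prove the lower bounds, and Section 8 assembles the proof and derives the minimal width.

## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $a_+=\max\{a,0\}$. Every unit has between $2$ and $q$ values, where $q$ is fixed. The state space of a layer is the product of the state spaces of its units. Constants in $O(\cdot)$ are absolute, and those in $O_q(\cdot)$ may depend on $q$.

Given the state $y$ of the preceding layer, the units of a *directed layer* are independent. Unit $i$ takes the value $a$ with probability proportional to $\exp(s_{i,a}(y))$, where the *scores* have the form
$$s_{i,a}(y)=\theta_{i,a}+\sum_j\theta_{i,a,j}(y_j).$$
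These are the layers of Montúfar (2014).

Our networks have input space $\mathcal Y$, output space $\mathcal X$, and one or more hidden layers with state space $\mathcal Z$. We put
$$N=|\mathcal Y|,\qquad M=|\mathcal X|,\qquad h=|\mathcal Z|,\qquad \ell=\log\max\{N,M\},$$
and assume $N,M,h\ge5$.

A *target* is a distribution $\pi$ on $\mathcal Y\times\mathcal X$. Its divergence to a stochastic map $K$ is
$$D(\pi\|K)=\sum_{y,x}\pi(y,x)\log\frac{\pi(x|y)}{K(y,x)}.$$
The *maximal error at unlimited depth* is
$$D_\infty=\sup_\pi\,\inf_K D(\pi\|K),$$
where $K$ ranges over the maps represented by networks of all depths. The architecture is a *universal approximator* if $D_\infty=0$. Since $D(\pi\|\cdot)$ is continuous with values in $[0,\infty]$, we may use limits of layers in constructions.

We call $\mathcal Z$ *compatible* with $\mathcal Y$ if it arises from $\mathcal Y$ either by deleting units, or by adding units and values. In the second case we regard $\mathcal Y$ as a subset of $\mathcal Z$, and a limit of layers can copy this subset in either direction. The same applies to $\mathcal X$.

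## 3 Main Result

The narrowest published universal approximators of stochastic maps that we know of are the following.

**Theorem 1** (Merkh and Montúfar, 2022). *For binary networks with $d$ input units, $s$ output units, and hidden width $d+s$, one has $D_\infty=0$.*

Our result estimates $D_\infty$ over the whole range of hidden layer sizes.

**Theorem 2.** *There is an absolute constant $c>0$, and a constant $C$ depending only on $q$, such that the following holds whenever $\mathcal Z$ is compatible with $\mathcal Y$ and $\mathcal X$.*

*(a) Let $h\ge\max\{N,M\}$ and $\Delta=(N+M-h)_+$. Then*
$$c\,\frac{\Delta^2}{NM}\;\le\;D_\infty\;\le\;80\,\frac{\Delta^2}{NM},$$
*where the lower bound assumes $\Delta\ge C\min\{N,M\}^{3/4}\ell^{5/2}$.*

*(b) Let $N\ge C\ell^3$ and $\Phi=(\log\frac Nh)_++(\log\frac Mh)_+$. Then, for any $h$,*
$$\big|D_\infty-\min\{\Phi,\log M\}\big|\le4.$$

Suppose all units are $q$-ary, with $N=q^d$, $M=q^s$, and $h=q^w$. Suppose also that
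$$\min\{d,s\}\ge10\log_q\max\{d,s\}+C' \tag{1}$$
for a suitable $C'=C'(q)$. Then the theorem reads
$$
D_\infty=\begin{cases}
0,& w>\max\{d,s\},\\[2pt]
\Theta\big(q^{-|d-s|}\big),& w=\max\{d,s\},\\[2pt]
\min\{s,\,(d-w)_++(s-w)_+\}\log q+O(1),& w<\max\{d,s\}.
\end{cases}
$$

### Remarks

Take $d=s=w=n$ with $n$ large. These stacks approximate every single distribution (Montúfar, 2014), but their error on stochastic maps lies between two positive absolute constants. Adding one binary unit to each hidden layer removes the error. Mixed state spaces reveal the transition: if $h=(2-\delta)N$ with $\delta\in(0,1]$ fixed, the error is of order $\delta^2$. For instance, making one unit ternary in each hidden layer of a binary network does not suffice.

A single hidden variable with $q^{n-k}$ states and unrestricted conditional distributions has error at most $k\log q$, by Lemma 4. A stack of width $n-k\ge n/2$ has error $2k\log q+O(1)$. At width $n/2$, its worst case is already within a constant of ignoring the input and returning a uniform output.

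The lower bound in (a) uses only the conditional independence of the units in a layer. Each unit may depend on the preceding layer in an arbitrary way. The bound therefore also applies to the factorized samplers of discrete diffusion models (Austin et al., 2021), with any number of steps, provided they see the input only through their current state.

Some lower restriction on $\Delta$ is to be expected, since a network with only one input state is universal with $h=M$. We have not optimized this restriction or the constants. The upper bounds are attained with $O(NM)$ layers.

### Outline of the Proof

- Show that three layers can share probability between almost any two states, leaving all other states fixed.
- Give each input and each output a hidden state of its own, except on a block of about $\Delta\times\Delta$ input-output pairs, where a coarser resolution is used.
- For (b), show that the first and last layers have too few parameters to adapt to an arbitrary function.
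- For (a), take a sparse random target and locate a layer at which many inputs lose their own hidden states. Just before this layer, many outputs have no state yet. Show that the network cannot serve the pairs formed by these inputs and outputs.

## 4 Probability Sharing Between Distant States

A *sharing step* from $z$ to $z'$ sends $z$ to $z'$ with a prescribed probability $\lambda$, keeps it in place otherwise, and fixes all other states. We call two states *antipodal* if all units are binary and the states differ in every unit. Each state has at most one antipode.

**Lemma 3.** *Every sharing step between distinct, non-antipodal states of $\mathcal Z$ is a limit of maps represented by three layers.*

*Proof.* Let $\mathcal Z$ have $n$ units. It suffices to treat $0<\lambda<1$. We let $T\to\infty$ throughout. A unit $i$ with scores $T\mathbf 1[y_i=a]$ then copies its input. Units and values not mentioned below have these scores.

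Suppose first that $z$ and $z'$ differ only in unit $i$. This is the familiar case (compare Montúfar, 2014, Lemma 6). Give the value $z'_i$ of unit $i$ the score
$$\log\tfrac{\lambda}{1-\lambda}+T\Big(\mathbf 1[y_i=z_i]+n\,\mathbf 1[y_i=z_i']-\#\{j\ne i:y_j\ne z_j\}\Big).$$
The unit copies its input unless $y=z$. In that case it switches to $z_i'$ with probability $\lambda$.

Next, let $\Lambda$ be a nonempty set of units, and choose values $a_j\ne b_j$ for $j\in\Lambda$. We claim that one layer can exchange the patterns $a$ and $b$ on $\Lambda$, while fixing all states that show neither pattern. Put $\sigma_j(y)=\mathbf 1[y_j=a_j]-\mathbf 1[y_j=b_j]$. For $i\in\Lambda$, use the scores
$$s_{i,a_i}=3nT\,\mathbf 1[y_i\in\{a_i,b_i\}],\qquad
s_{i,b_i}=s_{i,a_i}+T\Big(\sum_{j\in\Lambda\setminus\{i\}}\sigma_j-(|\Lambda|-\tfrac32)\sigma_i\Big),$$
and $s_{i,v}=3nT\,\mathbf 1[y_i=v]$ for the other values $v$. Unit $i$ switches from $a_i$ to $b_i$ exactly when all of $\Lambda$ shows $a$. It switches from $b_i$ to $a_i$ exactly when all of $\Lambda$ shows $b$. Otherwise it copies its input, which proves the claim.

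In the general case, some unit $i$ has a value $v\notin\{z_i,z_i'\}$. Let $z''$ be $z'$ with its $i$-th entry replaced by $v$. Exchange the patterns of $z$ and $z''$ on the units where they differ. This involution fixes $z'$ and takes $z$ to the neighbour $z''$ of $z'$. Apply it, share from $z''$ to $z'$, and apply it again. $\square$

We call a state *empty* at some point of a construction if it has probability zero there under every input. We will use three consequences of the lemma.

- If a third state is empty, we can also share between antipodal states, by passing through it.
- If two states are empty, we can move the contents of the occupied states to any prescribed distinct positions. To do so, vacate and fill these positions one at a time.
- Among any three states there is a *centre*, which is antipodal to neither of the other two.

## 5 Stacks with Too Few States

The next lemma is a conditional version of the error bound for partition models.

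**Lemma 4.** *Partition the inputs into groups of size at most $a$ and the outputs into groups of size at most $b$. Let $\bar\pi$ be the target induced by $\pi$ on the groups. Let $K$ apply a stochastic map $\bar K$ to the group of its input, and then choose uniformly within the resulting output group. Then*
$$D(\pi\|K)\le D(\bar\pi\|\bar K)+\log(ab).$$

*Proof.* Write $\bar y,\bar x$ for the groups of $y,x$. Since $\pi(y,x)\le\bar\pi(\bar y,\bar x)$,
$$\frac{\pi(x|y)}{K(y,x)}\le b\cdot\frac{\bar\pi(\bar y)}{\pi(y)}\cdot\frac{\bar\pi(\bar x|\bar y)}{\bar K(\bar y,\bar x)}.$$
The expected logarithm of the middle factor is the conditional entropy of $y$ given $\bar y$, which is at most $\log a$. $\square$

Our construction accumulates the probability of each output in a state reserved for it, called its *collector*. This use of additional states follows Owen et al. (2019).

**Proposition 5.** *If $\mathcal Y,\mathcal X\subseteq\mathcal Z$ and $\Delta=(N+M-h)_+$, then*
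$$D_\infty\le\min\{1,\,36\Delta^2/(NM)\}\cdot\log 9.$$

*Proof.* The first and last layers copy. Initially each input occupies its own state.

Suppose $\Delta=0$. Reserve $M-1$ empty states as collectors, which leaves at least one further state empty. The first input shares its probability with these collectors as the target prescribes. Its own state becomes the collector of the last output. The other inputs then distribute all their probability. Finally, move the collectors to their positions in $\mathcal X$. There is no error.

Suppose $\Delta\ge1$ and put $k=\max\{\Delta,5\}$, so that $k\le\min\{N,M\}$. By averaging, there are sets $I\subseteq\mathcal Y$ and $J\subseteq\mathcal X$ of sizes $\min\{k+1,N\}$ and $\min\{k+1,M\}$ with
$$\pi(I\times J)\le\frac{|I||J|}{NM}\le\frac{36\Delta^2}{NM}.$$
Partition each of $I$ and $J$ into triples and at most one smaller group. Proceed in four stages.

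1. If $J\neq\mathcal X$, reserve a collector for each output outside $J$, and let all inputs send the prescribed probabilities there. This uses $N+M-k-1\le h-1$ states.

2. Merge each group of $I$ into one state. Begin by merging a triple into its centre, so that an empty state is available afterwards. Reserve one collector for each group of $J$. The number of states in use is at most $N+M-2\lfloor2k/3\rfloor\le h-1$, since $k\ge5$. Empty the merged states into these collectors, following the map on groups induced by $\pi(\cdot\,|\,I\times J)$.

3. We have $N-|I|\le h-M$, so at most $h-3$ states are now in use. Move the remaining inputs outside $\mathcal X$. Move each collector to its output, or to a member of its group, choosing the centre in the case of a triple. Split the group collectors uniformly over their groups, treating a triple last.

4. If $I\ne\mathcal Y$, then $N-|I|<h-M$, so a state outside $\mathcal X$ is still empty. Let the inputs outside $I$ distribute their remaining probability over $J$ as prescribed.

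The resulting map is exact outside $I\times J$. By Lemma 4, applied to $\pi(\cdot\,|\,I\times J)$, its divergence is at most $\pi(I\times J)\log9$. $\square$

## 6 The First and the Last Layer

Put $N'=\min\{N,h\}$ and $M'=\min\{M,h\}$, so that $\Phi=\log\frac{NM}{N'M'}$. The following proof sums maximized likelihoods, as in Shtarkov (1987).

**Proposition 6.** *If $N\ge C\ell^3$, then $D_\infty\ge\min\{\Phi,\log M\}-4$.*

*Proof.* Every represented map factors as $K=AGB$, with $G$ a stochastic $N'\times M'$ matrix. Here $A$ is the first layer if $h<N$ and the identity otherwise. Likewise, $B$ is the last layer if $h<M$ and the identity otherwise.

We first discretize $A$ and $B$. Each such layer has $n=O(\ell)$ units and $O_q(\ell^2)$ parameters. For each of its inputs $y$, compare every difference $s_{i,a}(y)-s_{i,b}(y)$ with the multiples of $\eta$ in $[-1/\eta,1/\eta]$. Take $\eta$ to be a sufficiently small constant, depending on $q$, divided by $n$. These comparisons define $e^{O_q(\ell)}$ hyperplanes in parameter space, and hence $e^{O_q(\ell^3)}$ sign patterns.

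Within one sign pattern, each unit probability varies by at most $1/(2nq)$. Choose a representative of the pattern, add $1/(2nq)$ to its unit probabilities, and normalize. Since $(1+\frac1{2n})^n\le2$, every layer with this pattern is entrywise at most twice the resulting stochastic matrix. For large $C$ we thus obtain at most $e^{N/2}$ pairs $(\tilde A,\tilde B)$, such that every $K$ satisfies $K\le4\tilde AG\tilde B$ for one of them.

Now take as targets the uniform distributions on the graphs of the $M^N$ functions $f:\mathcal Y\to\mathcal X$. By the definition of $D_\infty$,
$$M^Ne^{-ND_\infty}\le\sum_f\sup_K\prod_yK(y,f(y)).$$
Expand the matrix products, move the supremum inside the sums, and sum over $f$. This removes the factors $\tilde B$ and bounds the right side by
$$4^N\sum_{(\tilde A,\tilde B)}\ \sum_{z\in[N']^{\mathcal Y}}\prod_y\tilde A(y,z_y)\sum_{z'\in[M']^{\mathcal Y}}\ \sup_G\prod_yG(z_y,z'_y).$$

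For fixed $z$, group the sequences $z'$ by the table of counts of the pairs $(z_y,z_y')$. All sequences in a group have a common maximizer $G$, so each group contributes at most one. The number of tables is at most
$$\binom{N+N'M'}{N}\le\big(e(1+N'M'/N)\big)^N.$$
It follows that
$$D_\infty\ge\log M-\log(1+N'M'/N)-\log4-\tfrac32\ge\min\{\Phi,\log M\}-\log8-\tfrac32,$$
and $\log 8+\frac32<4$. $\square$

## 7 A Target That No Depth Can Match

In this section the units of a layer may have arbitrary conditional distributions, as long as they are independent given the preceding layer.

**Theorem 7.** *Let $h\ge\max\{N,M\}$ and $\Delta=N+M-h\ge C\min\{N,M\}^{3/4}\ell^{5/2}$. There is a target $\pi$ such that*
$$D(\pi\|K)\ge c\,\frac{\Delta^2}{NM}$$
*for every network $K$ whose layers have at most $h$ states each.*

Feeding the input marginal of $\pi$ to a network gives a Markov chain $Z_0,\dots,Z_T$. Besides the Markov property, we use only the following fact.

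**(L)** For any lists of $O(S)$ states in two consecutive layers, the joint probabilities of all pairs of listed states can be specified to precision $e^{-7\ell}$ using $O_q(S\ell^2)$ bits.

Indeed, these probabilities have the form $P(z)\prod_iP_i(z_i'|z)$. It suffices to name the states and to record $O_q(\ell)$ factors for each $z$, using $O(\ell)$ bits per factor.

The Markov property and (L) are both preserved when the chain is read backwards. We will bound the Hellinger distance between $\pi$ and the joint law of the two ends, which is also unaffected by reversal. Hence we may assume $N\ge M$. We write $Y=Z_0$ and $X=Z_T$, and call their values *rows* and *columns*. Put
$$k=\sqrt M,\qquad \delta=\Delta/M\le1,\qquad m=5\ell^2.$$
The hypothesis becomes
$$\delta^2k\ge C^2\ell^5. \tag{2}$$
In particular, $N$ is large when $C$ is large.

### The target

For a set $\Gamma$ of row-column pairs, let $\Gamma_y$ be the set of columns paired with $y$.

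**Lemma 8.** *For each $u\in[N]$, let $\mathcal B_u$ be a nonempty family of sets of row-column pairs. There is a set $\Gamma$ with the following properties.*

1. *$|\Gamma_y|\le2k$ for all $y$, and $|\Gamma_y\cap\Gamma_{y'}|\le\ell$ for all $y\ne y'$.*
2. *$|\Gamma\cap(I\times J)|\ge|I||J|/(2k)$ whenever $|I|,|J|\ge\Delta/2$.*
3. *Let $G$ be any graph on the columns with at most $Mm^2$ edges, and let $I$ be any set of $u$ rows. If a matching of $G$ is chosen inside $\Gamma_y$ for each $y\in I$, then the sizes of these matchings add to $O((M+u)\ell^5)$.*
4. *$|B\cap\Gamma|\le2|B|/k+\log|\mathcal B_u|+2\ell$ for all $u$ and all $B\in\mathcal B_u$.*

*Proof.* Include each pair independently with probability $1/k$. We check that each property fails with small probability.

For 1, a row is too large with probability at most $e^{-k/3}$. Two rows share at least $j$ columns with probability at most $1/j!$. A union bound with $j=\lceil\ell\rceil$ suffices.

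For 2, fixed sets of sizes $i,j\ge\Delta/2$ fail with probability at most $e^{-ij/(8k)}\le e^{-\delta k(i+j)/32}$. There are at most $e^{\ell(i+j)}$ such pairs of sets, and (2) applies.

For 3, fix $G$ and $I$. Matchings of total size $j$ require $2j$ distinct pairs to lie in $\Gamma$. They therefore exist with probability at most
$$\frac{(uMm^2/k^2)^j}{j!}=\frac{(um^2)^j}{j!},$$
which is at most $e^{-j}$ for $j\ge e^2um^2$. There are $e^{O((M+u)\ell^5)}$ choices of $G$ and $I$.

For 4, apply Markov's inequality to $\mathbb E\,e^{|B\cap\Gamma|}\le e^{2|B|/k}$, and sum over $B$ and $u$. $\square$

The families $\mathcal B_u$ will be specified in the last part of the proof. They do not depend on $\Gamma$ or on the network parameters. Our target $\pi$ is the uniform distribution on $\Gamma$.

Fix a network and discard its states of probability zero. Let the *weight* $\omega$ of an event be $|\Gamma|$ times its probability. For a set $A$ of pairs, write $\omega(A)$ for the weight of $\{(Y,X)\in A\}$. Put
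$$E=\sum_{y,x}\Big(\mathbf 1_\Gamma(y,x)-\sqrt{\omega(y,x)}\Big)^2.$$
The divergence dominates the squared Hellinger distance, so
$$D(\pi\|K)\ge\frac{E}{|\Gamma|}\ge\frac{E}{2kN}. \tag{3}$$
From the definition of $E$ and the triangle inequality, every set $A$ of pairs satisfies
$$\omega(\Gamma^c)\le E,\qquad\omega(A)\le2|A\cap\Gamma|+2E,\qquad|A\cap\Gamma|\le2\omega(A)+2E. \tag{4}$$

### Private states

For a state $z$ of any layer, consider the conditional law of $X$ given $z$. Remove its largest atom repeatedly, as long as the remaining mass exceeds $1/M$ and that atom carries more than a fraction $1/(4\ell)$ of the remaining mass. The removed columns form the *core* $C_z$. The remaining measure $\tau_z$, of mass $|\tau_z|$, is the *tail*. Each removal shrinks the mass by a factor of at most $1-1/(4\ell)$, so $|C_z|\le m$.

We say that row $y$ *owns* $z$ if $|\tau_z|>1/M$ and $\tau_z(\Gamma_y)>\frac23|\tau_z|$. A state has at most one owner. Indeed, two owners would share more than a third of the tail, whereas their at most $\ell$ common columns carry at most a quarter of it.

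A state is *private* if it has an owner and $|\tau_z|\ge\frac12$. A row is *unserved* at time $t$ if it owns no private state of layer $t$. Let $u_t$ be the number of unserved rows.

If $Z_t$ is private and $Y$ is not its owner, then $X\notin\Gamma_Y$ with conditional probability at least $\frac16$. Hence, for every $t$,
$$\omega(Z_t\text{ is private and not owned by }Y)\le6E. \tag{5}$$

### The critical layer

*Proof of Theorem 7.* We will find a number $u\ge\Delta/2$ such that
$$E\ge c_0\,\delta ku \tag{6}$$
for an absolute constant $c_0>0$. By (3), this proves the theorem.

Suppose first that the set $I$ of rows unserved at time $0$ has size $u\ge\Delta/2$. For $y\in I$, the state $Z_0=y$ either has tail mass below $\frac12$ or is not owned by $y$. In both cases $X\in C_y\cup\Gamma_y^c$ with conditional probability at least $\frac16$. By (4), $\omega(Y\in I)\le12(mu+E)$. Property 2 and (4) then give $ku/2\le24mu+26E$, and (6) follows from (2).

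Suppose now that $u_0<\Delta/2$. The last layer has no private states, so $u_T=N$. There is therefore a time $t$ with
$$u_t<\Delta/2\le u_{t+1}.$$
Let $I$ be the set of rows unserved at time $t+1$. Put $u=|I|$ and $S=M+u$, so that $S\le3u/\delta$. We may assume $E\le ku$, since otherwise (6) holds.

Distinct served rows own distinct private states. This bounds the sizes of the following three sets.

- The set $\mathcal Q$ of non-private states at time $t$ has size at most $h-N+u_t<M-\Delta/2$.
- The set $\mathcal Q'$ of non-private states at time $t+1$ has size at most $h-N+u\le S$.
- The set $\mathcal P$ of private states at time $t$ with owner in $I$ has size at most $h-N+u+u_t\le S$.

Let $J$ be the set of columns that have conditional probability at most $\frac12$ given each state of $\mathcal Q$. Each state excludes at most one column, so $|J|\ge\Delta/2$. Let $\Omega$ be the weight of $\Gamma\cap(I\times J)$. By property 2 and (4),
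$$\Omega\ge\delta ku/8-E. \tag{7}$$

We now bound $\Omega$ from above. Every path of the chain that contributes to $\Omega$ belongs to one of four classes. In each class we require $Y\in I$ and $X\in\Gamma_Y$.

*Class 1: $Z_t$ or $Z_{t+1}$ is private and not owned by $Y$.* By (5), this class has weight at most $12E$. Outside it, we have $Z_{t+1}\in\mathcal Q'$, and $Z_t$ either lies in $\mathcal Q$ or is a private state of $Y$.

*Class 2: $X\notin C_z$, where $z=Z_t\in\mathcal Q$ or $z=Z_{t+1}\in\mathcal Q'$.* There are three cases.

- The paths with $|\tau_z|\le1/M$ have weight at most $2\omega(Y\in I)/M=O(u+E)$.
- If $|\tau_z|>1/M$ and $Y$ does not own $z$, then $\tau_z(\Gamma_Y)\le2\tau_z(\Gamma_Y^c)$. These paths have weight at most $4E$.
- If $Y$ owns $z$, then $C_z$ has conditional probability above $\frac12$, because $z$ is not private. Let $A$ consist of the pairs $(y,x)$ such that $y$ owns some $z\in\mathcal Q\cup\mathcal Q'$ with $x\in C_z$. These paths have weight at most $4\omega(A)$, and $|A|\le2Sm$.

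By (4), Class 2 has weight $O(Sm+E)$.

*Class 3: $Z_t\in\mathcal Q$ and $X\in C_{Z_t}\cap J$.* Let $G$ join two columns whenever they lie in the core of a common state of $\mathcal Q$. This graph has at most $Mm^2$ edges. For $y\in I$, let $W_y$ be the vertex set of a maximal matching of $G$ inside $\Gamma_y$. By property 3 and (4),
$$\omega(Y\in I,\ X\in W_Y)=O(S\ell^5+E).$$

Fix $y\in I$ and $z\in\mathcal Q$. By maximality, $C_z$ contains at most one column of $\Gamma_y\setminus W_y$. If this column lies in $J$, its conditional probability given $z$ is at most $\frac12$. It is then no more likely than all other columns together. Each of those lies in $W_y$, or outside $\Gamma_y$, or in $\Gamma_y\setminus C_z$. We have already bounded the weights of these three events, the last one in Class 2. Hence Class 3 has weight $O(S\ell^5+E)$.

*Class 4: $Z_t\in\mathcal P$ is owned by $Y$, $Z_{t+1}\in\mathcal Q'$, and $X\in C_{Z_{t+1}}$.* These paths leave a private state in a single layer, and here we use (L). The weight of the paths in this class with ends $(y,x)$ is at most
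$$f(y,x)=\sum_{\substack{z\in\mathcal P\\ y\text{ owns }z}}\ \sum_{\substack{z'\in\mathcal Q'\\ x\in C_{z'}}}\omega(Z_t=z,\,Z_{t+1}=z').$$
By property 1, (4), and (5),
$$\sum_{y,x}f(y,x)\le m\,\omega(Z_t\in\mathcal P)\le m(4ku+8E)\le12mku.$$

Record the number $|\Gamma|$, the owners of the states in $\mathcal P$, the cores of the states in $\mathcal Q'$, and the data that (L) provides for $\mathcal P$ and $\mathcal Q'$. This record has $O_q(S\ell^3)$ bits. It determines an approximation $\tilde f$ with
$$|\tilde f-f|\le h^2|\Gamma|N^{-7}\le\delta/200,$$
where we used $h\le2N$ and $\delta\ge1/N$. Hence it determines the set $B=\{\tilde f>\delta/100\}$, which has size at most $2400\,mku/\delta$.

We take $\mathcal B_u$ in Lemma 8 to be the family of sets obtained by this rule from *all* records of this length. It is fixed before $\Gamma$ is chosen, and $\log|\mathcal B_u|=O_q(S\ell^3)$. Property 4 and (4) give
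$$\omega(B)\le O_q(mu/\delta+S\ell^3)+2E.$$
Outside $B$ we have $f\le3\delta/200$, and at most $2ku$ pairs of $\Gamma$ have their row in $I$. So the part of Class 4 outside $B$ has weight at most $0.03\,\delta ku$.

Adding the four classes and using $S\le3u/\delta$, we obtain
$$\Omega\le0.03\,\delta ku+O_q(u\ell^5/\delta)+O(E).$$
For large $C$, inequality (2) makes the middle term at most $0.02\,\delta ku$. Comparison with (7) gives (6). $\square$

## 8 Deep Narrow Networks

*Proof of Theorem 2.* Part (a) follows from Proposition 5 and Theorem 7, since $36\log9<80$.

The lower bound in (b) is Proposition 6. For the upper bound, a uniform output gives $D_\infty\le\log M$. Alternatively, let the first layer discard the input units that are absent from $\mathcal Z$, and let the last layer draw the absent output units uniformly. Proposition 5 approximates the reduced target with error at most $\log9$. Lemma 4 then gives $D_\infty\le\Phi+\log9$. $\square$

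**Corollary 9.** *Under condition (1), the minimal hidden width of a $q$-ary universal approximator of stochastic maps from $d$ units to $s$ units is $\max\{d,s\}+1$. This remains true if each unit may depend on the preceding layer in an arbitrary way.*

*Proof.* At width $\max\{d,s\}+1$ we have $h\ge N+M$, and Proposition 5 gives error zero. At any smaller width, all layers have at most $\max\{N,M\}$ states. Theorem 7 applies with $\Delta=\min\{N,M\}$ and gives error at least $c\,q^{-|d-s|}$. $\square$
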